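\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic,float}
\allowdisplaybreaks

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{^{\top}}
\newcommand{\cc}{\mathcal{C}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\AAA}{\mathcal{A}}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\im}{Im}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\title{Learning the Linear Quadratic Regulator with Random Parameters from Fixed-Length Rollout Costs:\\ the Minimax Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
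This paper determines how many rollouts are needed to solve a linear quadratic problem with i.i.d.\ random parameters when, as in zeroth-order policy gradient, only the total cost of each rollout is used and the rollout length is chosen in advance.
Consider nondegenerate problems with a given stabilizing gain and finite fourth moments, whose optimal closed loop has second moments $O(\rho^t)$ and fourth moments $O(\kappa^t)$, where $\rho<1\le\kappa$.
In every state dimension $n\ge3$, the minimax number of rollouts for accuracy $\epsilon$ is, up to logarithmic factors,
\[
\epsilon^{-\gamma},\qquad \gamma=1+\frac{\log\kappa}{2\log(1/\rho)}.
\]
Thus no universal power of $1/\epsilon$ suffices for such methods.
The lower bound holds with a Gaussian initial state, bounded parameters and dynamics of known law; it uses random cost matrices that are correlated with the dynamics.
The upper bound is attained by a policy gradient method and needs no boundedness.
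Both bounds extend to moments of any order between two and four.

\noindent{\bf Key words}: linear quadratic control, random parameters, policy gradient, minimax lower bound, heavy tails, Radon transform

\noindent{\bf AMS subject classification}: 49N10, 62C20, 93E35
\end{abstract}

\section{Introduction}
The linear quadratic (LQ) problem with independent and identically distributed parameter matrices is a classical model of control under uncertainty~\cite{kalman,dekoning}.
Its solution is a linear feedback.
When the law of the parameters is unknown, a simple way to learn the feedback is to run the system under nearby gains, record the total cost of each run, and move the gain in a direction of estimated descent.

For constant parameter matrices this approach is well understood.
Fazel et al.~\cite{fazel} proved global convergence with polynomially many rollouts.
Malik et al.~\cite{malik} reached accuracy $\epsilon$ with $\widetilde O(\epsilon^{-2})$ one-point or $\widetilde O(\epsilon^{-1})$ two-point cost evaluations.
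Moghaddam et al.~\cite{moghaddam} obtained $\widetilde O(\epsilon^{-1})$ for a discounted problem with a one-point estimator that also reads the state.
For multiplicative noise, Gravell et al.~\cite{gravell} proved a polynomial bound under an additional almost sure restriction on the realized rollout cost.

Li~\cite{li} dropped that restriction and allowed the dynamics and the cost matrices to have an arbitrary bounded joint law.
The sample size in~\cite[Theorem~2]{li} contains a factor $\mathrm{Poly}(1+C(L_0))^{4l}$, where $C(L_0)$ is the initial cost and the rollout length $l$ is of order $\epsilon^{-2}$.
It is therefore exponential in $\epsilon^{-2}$.
The discussion after that theorem leaves this factor out and reports the order $\epsilon^{-8}$, up to logarithms.
The paper ends by asking for the optimal algorithm parameters and for a relaxation of boundedness.

In this study, we find the optimal number and length of rollouts as functions of $\epsilon$, for all methods that use the same information as Li's algorithm.
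The number of rollouts is a power of $1/\epsilon$, but the exponent depends on the closed loop and can be arbitrarily large, even in dimension three.
In particular, the order $\epsilon^{-8}$ cannot be reached by retuning that algorithm or by processing its rollout costs differently.

The closest lower bounds known to us~\cite{tu,tsiamis,ziemann} treat constant matrices with additive noise, and describe the effect of dimension and conditioning.
The obstruction here is different.
Products of bounded random matrices generate heavy tails~\cite{kesten,smith}, and a mean can in general be estimated only at the rate $N^{-(1-1/\alpha)}$ from $N$ samples with a moment of order $\alpha\in(1,2]$~\cite{devroye}.
The usual proof of this fact places a rare atom far out in the tail.
That device is unavailable to us, because one bounded law generates both the bulk and the tail of the cost, and a learner might infer the tail from the bulk.
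We show that it cannot.
The construction is related to the ghosts of tomography, which are functions whose projections vanish in finitely many directions~\cite{logan,louis}.
In our version the projections do not vanish, but cancel one another after being dilated by the dynamics.

\subsection{Problem formulation and preliminaries}
We use the model of~\cite{li}.
The state $x_t\in\R^n$, the control $u_t\in\R^m$ and the stage cost $c_t$ satisfy
\begin{equation}
x_{t+1}=A_{t+1}x_t+B_{t+1}u_t,\qquad c_t=x_t\T Q_{t+1}x_t+u_t\T R_{t+1}u_t .
\end{equation}
The quadruples $(A_t,B_t,Q_t,R_t)$ are independent copies of $(A,B,Q,R)$, independent of $x_0$, with $Q,R\succeq0$.
The four matrices may depend on one another.
Under the feedback $u_t=-Lx_t$ we write $c_t(L)$ for the stage cost, and set
\begin{gather*}
\widehat C^{(l)}(L)=\sum_{t<l}c_t(L)\quad(1\le l\le\infty),\qquad C(L)=\E\,\widehat C^{(\infty)}(L),\\
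\Phi_t(L)=(A_t-B_tL)\cdots(A_1-B_1L),\qquad \Phi_0(L)=I_n .
\end{gather*}
Fix $\alpha\in(1,2]$, $0<\rho<1\le\kappa$ and $H\ge1$, and let $\Sigma_0=\E[x_0x_0\T]$.

\begin{assumption}\label{ass:1}
The matrices $\Sigma_0$, $\E Q$ and $\E R$ have all eigenvalues at least $1/H$.
The moments $\E\|x_0\|^{2\alpha}$, $\E\|A\|^{2\alpha}$, $\E\|B\|^{2\alpha}$, $\E\|Q\|^{\alpha}$ and $\E\|R\|^{\alpha}$ are at most $H$.
A gain $L_0$ with $C(L_0)\le H$ is given.
\end{assumption}

Under this assumption a gain has finite cost exactly when it is mean-square stabilizing, and $C$ has a unique minimizer $L^*$.
Let $\Sigma_{L^*}=\sum_t\E[x_tx_t\T]$ under $L^*$, let $\mu=\sigma_{\min}(\Sigma_0)$, and let $\underline\sigma=\sigma_{\min}(\E R)$.
By~\cite[Lemmas~4.1 and~4.2]{li}, the latter applied at $L^*$, every gain of finite cost satisfies
\begin{equation}\label{eq:pl}
\mu\underline\sigma\,\|L-L^*\|_F^2\le C(L)-C(L^*)\le\frac{\|\Sigma_{L^*}\|}{4\mu^2\underline\sigma}\|\nabla C(L)\|_F^2 .
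\end{equation}
Since $\|\Sigma_{L^*}\|\le HC(L^*)\le H^2$, the two constants may be replaced by $H^{-2}$ and $H^5$.
We call $L$ \emph{$\epsilon$-optimal} if $C(L)-C(L^*)<\epsilon$.

\begin{assumption}\label{ass:2}
For all $t\ge0$, $\ \E\|\Phi_t(L^*)\|^2\le H\rho^t$ and $\E\|\Phi_t(L^*)\|^{2\alpha}\le H\kappa^t$.
\end{assumption}

Let $\mathfrak P(H)$ be the class of problems satisfying both assumptions, for fixed $n,m,\alpha,\rho,\kappa$.
Every problem covered by~\cite[Theorem~2]{li} belongs to such a class.
One may take $\alpha=2$ and $\kappa=\max\{1,\E\|A-BL^*\|^4\}$, and mean-square stability supplies $\rho$.

\begin{definition}\label{def:method}
A \emph{cost-based method} chooses in advance a sample size $N$ and a finite set $\LL\subset\{1,2,\dots,\infty\}$ of rollout lengths.
For each sample, $x_0$ and the parameter sequence are drawn afresh, and the method receives the realized functions
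\[
L\longmapsto\widehat C^{(l)}(L),\qquad l\in\LL .
\]
Its output is any measurable, possibly randomized, function of $L_0$ and the $N$ samples.
\end{definition}

Revealing whole functions only strengthens a lower bound.
The case $|\LL|=1$ includes every algorithm that uses the total costs of at most $N$ rollouts of one length at adaptively chosen gains, such as the algorithm of~\cite{li}.
It also includes two-point estimators with common random numbers, and pathwise derivatives of the total cost.
It excludes methods that read the states or all individual stage costs.

\subsection{Our contributions}
The results are expressed through the two quantities
\begin{equation}\label{eq:gamma}
\gamma=\frac{1}{2(\alpha-1)}\left(\alpha+\frac{\log\kappa}{\log(1/\rho)}\right),\qquad T_\epsilon=\frac{\log(1/\epsilon)}{2\log(1/\rho)} .
\end{equation}
\begin{itemize}
\item For $n\ge3$ and large $H$, every cost-based method with one rollout length needs $\epsilon^{-\gamma}$ samples on $\mathfrak P(H)$, up to logarithmic factors, and a length of at least $(1-o(1))T_\epsilon$. For $n\ge2d+1$ the same holds with $2d-1$ lengths.
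\item A one-point policy gradient method attains both bounds. This replaces the exponential sample size of~\cite{li} by a power of $1/\epsilon$, and replaces boundedness and sub-Gaussianity by moment conditions.
\item With $n=3$, $m=1$, one rollout length and all parameter matrices of norm at most $2$, the required exponent is unbounded: on our examples it is at least $C(L_0)/2$.
\end{itemize}

\subsection{Notations}
We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|X\|_{L^s}=(\E\|X\|^s)^{1/s}$.
In the plane, $e(\psi)=(\cos\psi,\sin\psi)$, $O_\psi$ is the rotation by $\psi$, and $\mathbb D$ is the closed unit disc.
The positive constants $\cc$ and $\epsilon_0$ depend only on $n,m,\alpha,\rho,\kappa,H$, and $\cc$ may change between occurrences.
We do not track this dependence.

\subsection{Outline}
Section~\ref{sec:main} states the two theorems.
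Section~\ref{sec:example} describes the hard systems.
Section~\ref{sec:lower} proves the lower bound, and Section~\ref{sec:upper} proves the upper bound.
Routine proofs are collected in Appendix~\ref{sec:app}.

\section{Main results}\label{sec:main}
The principal result is the lower bound in Theorem~\ref{thm:lower}.
Theorem~\ref{thm:upper} shows that its exponent is exact.

\subsection{Lower bound for cost-based methods}
The guarantee in~\cite{li} concerns the best of the first $O(\log(1/\epsilon))$ iterates.
To cover it, we let a method return a list of at most $\log^2(1/\epsilon)$ gains, and say that it \emph{succeeds} if one of them is $\epsilon$-optimal.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $d\ge1$, $n\ge2d+1$, $m\ge1$, $\alpha\in(1,2]$ and $0<\rho<1\le\kappa$.
There are a constant $H_0$ and a family $\mathfrak F\subset\mathfrak P(H_0)$ whose members have $x_0\sim\mathcal N(0,I_n)$, $L_0=0$, uniformly bounded parameters and a common law of $(A,B,R)$, such that the following hold for cost-based methods with $|\LL|\le2d-1$.
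\begin{enumerate}
\item If $\epsilon\le\epsilon_0$ and a method succeeds with probability at least $1/2$ on every member of $\mathfrak F$, then
\[
N\ge\frac{\epsilon^{-\gamma}}{\log^{\cc}(1/\epsilon)}\qquad\text{and}\qquad\max\LL\ge T_\epsilon-\cc\log\log(1/\epsilon).
\]
\item Let $0<\gamma'<\gamma$, and let a method with $N\le\epsilon^{-\gamma'}$ be given for each small $\epsilon$. Then there is a single member of $\mathfrak F$ on which the probability of success tends to zero along $\epsilon=\mathrm e^{-i}$, $i\to\infty$.
\end{enumerate}
\end{theorem}

The second statement shows that the hard system need not change with the accuracy.
Some restriction on the observations is necessary for this family; see Remark~\ref{rk:scope}.

\subsection{Model-free policy gradient method}
We use the update
\begin{equation}\label{eq:update}
L_{j+1}=L_j-\eta\,\widehat{\nabla C}(L_j),
\end{equation}
and make two standard changes to the gradient estimator of~\cite{fazel,li}.
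A high-order kernel~\cite{polyak,bach} reduces the smoothing bias, and a median of means (see~\cite{bubeck}) gives high confidence.
With $P_j$ the Legendre polynomials, the kernel is
\[
K_T(s)=\sum_{j=0}^{2T}(2j+1)P_j'(0)P_j(s).
\]

\begin{algorithm}[H]
\caption{Gradient estimation from total rollout costs}\label{alg:1}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}
\begin{algorithmic}[1]
\REQUIRE gain $L$, order $T$, rollout length $l$, radius $r$, batch size $N_1$, number of batches $N_2$
\FOR{each of $N_2$ independent batches}
\STATE For $i\le N_1$, draw independently $s_i$ uniform on $[-1,1]$ and $U_i$ uniform on $\{U\in\R^{m\times n}:\|U\|_F=r\}$.
\STATE Let $\widehat C_i$ be the total cost of a fresh rollout of length $l$ under $L+s_iU_i$.
\STATE Form $G=\dfrac1{N_1}\displaystyle\sum_{i=1}^{N_1}\frac{mn}{r^2}K_T(s_i)\,\widehat C_i\,U_i$.
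\ENDFOR
\ENSURE $\widehat{\nabla C}(L)$, the entrywise median of the $N_2$ matrices $G$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Matching upper bound]\label{thm:upper}
There is $\eta^*>0$, depending only on $n,m,\alpha,\rho,\kappa,H$, with the following property.
Let Assumptions~\ref{ass:1} and~\ref{ass:2} hold, and let $0<\eta\le\eta^*$, $\epsilon\le\epsilon_0$ and $\delta\in(0,1)$.
Run~\eqref{eq:update} with Algorithm~\ref{alg:1} for $k$ steps, where
\begin{gather*}
T=\left\lceil T_\epsilon+\frac{6\log T_\epsilon}{\log(1/\rho)}\right\rceil,\qquad T\le l\le\infty,\qquad r=\frac1T,\\
k=\left\lceil\frac{4H^5}{\eta}\log\frac{2H}{\epsilon}\right\rceil,\qquad N_1=\lceil\rho^{-2\gamma T}\rceil,\qquad N_2=\left\lceil8\log\frac{mnk}{\delta}\right\rceil .
\end{gather*}
Then $L_k$ is $\epsilon$-optimal with probability at least $1-\delta$.
For $\eta=\eta^*$ the total number of rollouts is
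\[
kN_1N_2\le\epsilon^{-\gamma}\log^{\cc}(1/\epsilon)\log(2/\delta).
\]
\end{theorem}

Hence, for $n\ge3$ and $H\ge H_0$, the minimax exponent on $\mathfrak P(H)$ for cost-based methods with one length is $\gamma$.
The shortest length that works is $T_\epsilon+O(\log\log(1/\epsilon))$.
The choice $\alpha=2$ gives the formula in the abstract, and $\kappa=1$ gives $\gamma=\alpha/(2\alpha-2)$.
We have $\gamma\ge1$, with equality only when $\alpha=2$ and $\kappa=1$.

\section{The hard systems and a numerical example}\label{sec:example}
\noindent{\bf Set up:} Put
\[
p=\rho^{2\gamma},\qquad b=\sqrt{\rho/p}>1,\qquad q=\frac{1-p}4,\qquad\phi=\frac{\pi}{\sqrt2},\qquad\phi_j=(2j-1)\phi .
\]
By~\eqref{eq:gamma},
\begin{equation}\label{eq:pb}
pb^2=\rho,\qquad pb^{2\alpha}=p^{1-\alpha}\rho^\alpha=\kappa,\qquad\rho^{T_\epsilon}=\sqrt\epsilon,\qquad p^{T_\epsilon}=\epsilon^\gamma .
\end{equation}
Let $\AAA$ be the linear space of tuples $f=(f_1,\dots,f_d)$ of bounded measurable real functions on $\R^2$ that vanish outside $\mathbb D$ and satisfy $f_j(O_{\pi/2}v)=-f_j(v)$.
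A change of variables gives, for every locally bounded measurable $g$,
\begin{equation}\label{eq:odd}
\begin{gathered}
\int g(\|v\|)f_j(v)\,dv=0,\\
\int g\big(\langle v,e(\psi+\tfrac\pi2)\rangle\big)f_j(v)\,dv=-\int g\big(\langle v,e(\psi)\rangle\big)f_j(v)\,dv .
\end{gathered}
\end{equation}

The family $\mathfrak F$ is indexed by the $f\in\AAA$ with $\|f\|_\infty:=\max_j\sup|f_j|\le1$.
First take $n=2d+1$ and $m=1$, and write $x=(w,z_1,\dots,z_d)$ with $w\in\R$ and $z_j\in\R^2$.
At each step one of five modes is drawn independently.
Every mode sets the next value of $w$ to zero.
\begin{center}
\begin{tabular}{|c|c|c|c|}
\hline
mode & probability & next value of $z_j$ & stage cost\\\hline
grow & $p$ & $b\,O_{\phi_j}z_j$ & $0$\\
load$^+$ & $q$ & $(u+w)\,e(0)$ & $0$\\
load$^-$ & $q$ & $(u-w)\,e(\pi/2)$ & $0$\\
stop & $q$ & $0$ & $\|x\|^2+\|u\|^2$\\
read & $q$ & $0$ & $\langle V,z_J\rangle^2$\\\hline
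\end{tabular}
\end{center}
In the last row, $J$ is uniform on $\{1,\dots,d\}$.
Given $J=j$, the vector $V$ has density $(1+f_j)/\pi$ on $\mathbb D$.
Thus $f$ affects only the cost matrix $Q$, and
\[
\|A\|\le\max\{b,\sqrt d\},\qquad\|B\|\le\sqrt d,\qquad\|Q\|,\|R\|\le1 .
\]
For larger $n$ or $m$, add state coordinates that every mode sets to zero, and inputs that do not act on the state.
They are charged only in the mode stop, and the proofs below apply unchanged.

\medskip
\noindent{\bf Values of the exponent:}
Take $n=3$, $m=d=1$, $\alpha=2$, $\rho\in[\frac14,1)$ and $\kappa=4\rho$.
Then $b=2$ and $p=\rho/4$.
By~\eqref{eq:gamma} and~\eqref{eq:c0} below,
\[
\gamma=\frac12+\frac{\log2}{\log(1/\rho)},\qquad C(L_0)=q+\frac{5q(1+q)}{2(1-\rho)} .
\]
These formulas give the following rounded values.
\begin{center}
\begin{tabular}{|c|c|c|c|c|c|}
\hline
$\rho$ & 0.25 & 0.5 & 0.8 & 0.96 & 0.99\\\hline
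$C(L_0)$ & 1.2 & 1.6 & 3.2 & 14.3 & 56.1\\\hline
$\gamma$ & 1 & 1.5 & 3.6 & 17.5 & 69.5\\\hline
\end{tabular}
\end{center}
Since $q\le15/64$ and $\log(1/\rho)\le(1-\rho)/\rho$, we have $C(L_0)\le1/(1-\rho)\le2\gamma$.

All these systems satisfy Assumptions~1--3 of~\cite{li}.
For $\rho=0.96$, Theorem~\ref{thm:lower} rules out a guarantee with $\epsilon^{-17}$ rollouts, and hence the reported order $\epsilon^{-8}$.
It does not contradict the formal statement of~\cite[Theorem~2]{li}, which retains the exponential factor.

\section{Analysis of the lower bound}\label{sec:lower}
We first show that the optimal gain is a linear functional of $f$.
We then construct a perturbation that moves this functional by almost $\rho^T$, and show that it changes the law of a sample by at most $p^T$.

\subsection{The optimal gain}
For $f\in\AAA$ define
\[
D(f)=\sum_{t\ge0}\rho^t\sum_{j=1}^d\int\langle v,e(t\phi_j)\rangle^2f_j(v)\,dv .
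\]

\begin{lemma}\label{lem:gain}
There are constants $H_0$ and $a_0>0$ such that every member $f$ of $\mathfrak F$ lies in $\mathfrak P(H_0)$.
Its optimal gain has $(1,1)$ entry $a_0D(f)$ and all other entries zero.
Every $\epsilon$-optimal gain $L$ satisfies $|L_{11}-a_0D(f)|<\sqrt{\epsilon/q}$.
\end{lemma}
The proof is in Appendix~\ref{app:gain}.

\subsection{Perturbations with cancelling projections}
For $f\in\AAA$ and $t\ge0$, define a signed measure $\nu_t^f$ on $\R$ by
\[
\int g\,d\nu_t^f=p^t\sum_{j=1}^d\int g\big(b^t\langle v,e(t\phi_j)\rangle\big)f_j(v)\,dv .
\]
It describes the effect of $f$ on a reading taken after a load$^+$ and $t$ growth steps.
The sum over $t$ of the second moments of these measures is $D(f)$.
A total cost does not reveal $t$, so a change in the early readings can be offset by a change in the later ones.
The next lemma makes this cancellation exact.

\begin{lemma}\label{lem:ghost}
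Let $T\ge2d$, and let $\NN\subset\{0,\dots,T\}$ contain $0$ and have at most $2d$ elements.
There is $f\in\AAA$ with $\|f\|_\infty\le1$ such that $D(f)\ge\rho^TT^{-\cc}$ and
\begin{equation}\label{eq:cancel}
\sum_{t<s}\nu_t^f=0\qquad\text{for every }s\in\NN .
\end{equation}
\end{lemma}

\begin{proof}
Enlarge $\NN$ to exactly $2d$ elements.
For $1\le i\le T$, let $i'$ be the integer nearest to $\sqrt2\,i$.
Then $|\sqrt2\,i-i'|=|2i^2-i'^2|/(\sqrt2\,i+i')\ge1/(4i)$, so
\begin{equation}\label{eq:dioph}
|\sin2i\phi|=|\sin(\pi\sqrt2\,i)|\ge\frac1{2T}\qquad(1\le i\le T).
\end{equation}

\noindent{\bf Step 1: the second moments.}
Set
\[
W(\psi)=\sum_{s\in\NN}\rho^{T-s}\prod_{s'\in\NN\setminus\{s\}}\frac{\sin2(\psi-s'\phi)}{\sin2(s-s')\phi},\qquad S_t=\rho^T-\rho^tW(t\phi).
\]
By~\eqref{eq:dioph}, $\|W\|_\infty\le2d(2T)^{2d-1}$.
Also $W(s\phi)=\rho^{T-s}$ for $s\in\NN$.
Hence
\begin{equation}\label{eq:S}
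S_s=0\ \ (s\in\NN),\qquad|\rho^{-t}S_t|\le T^{\cc}\ \ (t\le T),\qquad\lim_{t\to\infty}S_t=\rho^T .
\end{equation}
Each product in $W$ has $2d-1$ factors, so $W$ contains only the frequencies $\pm2(2j-1)$ with $j\le d$.
We may therefore write $W(\psi)=\sum_jW_j((2j-1)\psi)$, where $W_j$ is a real linear combination of $\cos2\psi$ and $\sin2\psi$, and $\|W_j\|_\infty\le2\|W\|_\infty$.
The functions $g_j(\psi)=W_j(\psi)-\rho W_j(\psi+\phi_j)$ have the same form, are bounded by $T^{\cc}$, and satisfy
\begin{equation}\label{eq:g}
\rho^t\sum_jg_j(t\phi_j)=S_{t+1}-S_t\qquad(t\ge0).
\end{equation}

\noindent{\bf Step 2: an angular correction.}
Let $M=8T^3+1$, an odd integer.
By~\eqref{eq:dioph}, $|\cos2i\phi|^M\le\exp(-M/(8T^2))\le\mathrm e^{-T}$ for $1\le i\le T$.
The matrix $\big(\cos^M2(t-t')\phi\big)_{0\le t,t'<T}$ thus has unit diagonal, and its absolute off-diagonal row sums are at most $T\mathrm e^{-T}<1/2$.
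Its inverse has norm at most $2$ on $\ell^\infty$.
So there is a real linear combination $F$ of the functions $\cos^M2(\psi-t\phi)$, $0\le t<T$, with
\begin{equation}\label{eq:F}
\rho^tF(t\phi)=S_t\quad(0\le t<T),\qquad\|F\|_\infty\le T^{\cc}.
\end{equation}
Both $F$ and the $g_j$ change sign when $\psi$ increases by $\pi/2$.

\noindent{\bf Step 3: the functions.}
With $\sinc\xi=(\sin\xi)/\xi$, let
\[
\chi(\xi)=1-\Big(1-\sinc^6\frac{\xi}{6M}\Big)^M .
\]
This function is even and entire, and $|\chi(\xi)|\le2^{M+1}\mathrm e^{|\im\xi|}$.
Near zero, $\chi(\xi)=1+O(\xi^{2M})$.
On the real line $0\le\chi(\xi)\le M\sinc^6(\xi/(6M))$, whence
\begin{equation}\label{eq:chi}
\int_0^\infty\xi^3\chi(\xi)\,d\xi\le\cc M^5 .
\end{equation}
Define $\Psi_j$ on $\R^2$, at the point $\omega=\xi e(\psi)$, by
\begin{equation}\label{eq:Psi}
\Psi_j(\omega)=-\xi^2\Big[g_j(\psi)\chi(\xi)-\mathbf 1_{\{j=1\}}F(\psi)\big(\chi(\xi/b)-\chi(\xi)\big)\Big].
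\end{equation}
The function $\Psi_j$ is real and even, and it changes sign under $O_{\pi/2}$.
By~\eqref{eq:chi}, $\int|\Psi_j|\le T^{\cc}$.
Its inverse Fourier transform $\tilde f_j$ is therefore real, continuous, bounded by $T^{\cc}$, and changes sign under $O_{\pi/2}$.

We claim that $\tilde f_j$ vanishes outside $\mathbb D$.
By the Paley--Wiener--Schwartz theorem~\cite[Theorem~7.3.1]{hormander}, it suffices that $\Psi_j$ extend to an entire function on $\mathbb C^2$ bounded by a polynomial in $\|\omega\|$ times $\mathrm e^{\|\im\omega\|}$.
Now $\xi^2g_j(\psi)$ and $\xi^{2M}F(\psi)$ are polynomials in $\omega$.
The remaining factors in~\eqref{eq:Psi} are
\[
\chi(\xi)\qquad\text{and}\qquad\xi^{2-2M}\big(\chi(\xi/b)-\chi(\xi)\big).
\]
They are even entire functions of $\xi$, hence entire functions of $\xi^2=\omega_1^2+\omega_2^2$.
Since $b>1$, both are $O(\mathrm e^{|\im\xi|})$.
Finally, $2(\im\xi)^2=|\xi^2|-\operatorname{Re}\xi^2\le2\|\im\omega\|^2$.
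This proves the claim.
Thus $\tilde f\in\AAA$ and $\Psi_j(\omega)=\int\mathrm e^{\mathrm i\langle\omega,v\rangle}\tilde f_j(v)\,dv$.

\noindent{\bf Step 4: telescoping.}
Let $t<T$.
By $pb^2=\rho$, \eqref{eq:g} and~\eqref{eq:F}, the Fourier transform of $\nu_t^{\tilde f}$ at $\xi\in\R$ is
\begin{align*}
p^t\sum_j\Psi_j\big(b^t\xi\,e(t\phi_j)\big)
&=-\xi^2\Big[(S_{t+1}-S_t)\chi(b^t\xi)-S_t\big(\chi(b^{t-1}\xi)-\chi(b^t\xi)\big)\Big]\\
&=-\xi^2\Big[S_{t+1}\chi(b^t\xi)-S_t\chi(b^{t-1}\xi)\Big].
\end{align*}
As $S_0=0$, the sum over $t<s$ is $-\xi^2S_s\chi(b^{s-1}\xi)$.
This vanishes for $s\in\NN$, which proves~\eqref{eq:cancel} for $\tilde f$.

Moreover $\Psi_j(\xi e(\psi))=-\xi^2g_j(\psi)+O(\xi^4)$ near zero, so $\int\langle v,e(\psi)\rangle^2\tilde f_j(v)\,dv=2g_j(\psi)$.
By~\eqref{eq:S} and~\eqref{eq:g},
\[
D(\tilde f)=2\sum_{t\ge0}(S_{t+1}-S_t)=2\rho^T .
\]
Take $f=\tilde f/\|\tilde f\|_\infty$.
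\end{proof}

\subsection{The law of the observed costs}
The two load modes and the Gaussian initial state prevent the learner from detecting the perturbation through its choice of gain.

\begin{lemma}\label{lem:tv}
Let $\NN=\{0\}\cup\{\min(l-1,T):l\in\LL\}$.
Let $f,f'$ be members of $\mathfrak F$ whose difference satisfies~\eqref{eq:cancel}.
Then the laws of one sample $Y=(\widehat C^{(l)}(\cdot))_{l\in\LL}$ under $f$ and $f'$ are within total variation distance $p^T$.
They are equal if $\max\LL\le T+1$.
\end{lemma}

\begin{proof}
Index the modes by the times $0,1,\dots$ at which they act.
Let $\tau<\infty$ be the first time at which the mode is stop or read.
No cost is paid before $\tau$, and afterwards the state is zero under every gain.
Hence $\widehat C^{(l)}(\cdot)=\mathbf 1_{\{\tau<l\}}c_\tau(\cdot)$.

Fix a measurable test function $\varphi$ with values in $[0,1]$.
Decompose $\E_f\varphi(Y)-\E_{f'}\varphi(Y)$ according to the sequence of modes up to time $\tau$, whose law does not depend on $f$.
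Sequences ending in stop contribute zero.
Those ending in read fall into three cases.

\emph{No load occurs.}
Then $c_\tau$ does not depend on the gain.
Given $(J,V)$, it is the square of a centered Gaussian variable of variance $b^{2\tau}\|V\|^2$.
The contribution vanishes by the first identity in~\eqref{eq:odd}.

\emph{The last load occurs at a time $s\ge1$.}
Put $t=\tau-s-1$.
Since $w_s=0$, we have $c_\tau(L)=y^2u_s(L)^2$, where
\begin{equation}\label{eq:y}
y=\begin{cases}b^t\langle V,e(t\phi_J)\rangle&\text{after load}^+,\\ b^t\langle V,e(t\phi_J+\frac\pi2)\rangle&\text{after load}^-.\end{cases}
\end{equation}
The function $u_s(\cdot)$ is determined by $x_0$ and the modes before time $s$.
Two sequences that differ only in the sign of the last load are equally likely.
Their contributions cancel by the second identity in~\eqref{eq:odd}.

\emph{The only load occurs at time $0$.}
The sequence consists of load$^\pm$, then $t$ growth steps, then read.
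Its probability is $q^2p^t$, and
\[
\widehat C^{(l)}(L)=\mathbf 1_{\{t<l-1\}}\,y^2\,(u_0(L)\pm w_0)^2
\]
with $y$ as in~\eqref{eq:y}.
Let $\varphi_t^\pm(y)$ be the average of $\varphi(Y)$ over $x_0$.
The contribution of this sequence is
\[
\pm\frac{q^2}{\pi d}\int\varphi_t^\pm\,d\nu_t^{f-f'} .
\]
If $s<s'$ are consecutive elements of $\NN$, then $\varphi_t^\pm$ is the same function for all $t\in[s,s')$.
By~\eqref{eq:cancel}, these values of $t$ contribute zero in total.

Only the sequences of the last case with $t\ge\max\NN$ remain.
If $\max\LL\le T+1$, they all give $Y=0$ and contribute nothing.
Otherwise $\max\NN=T$, and their total probability is $2q^2p^T/(1-p)\le p^T$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\begin{proof}
\noindent{\bf Step 1: an average bound.}
Fix a method and an integer $T\ge2d$.
The set $\NN$ of Lemma~\ref{lem:tv} has at most $2d$ elements; let $f$ be given by Lemma~\ref{lem:ghost} for this set.
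Let $f^0\in\AAA$ and $a>0$ satisfy $\|f^0\|_\infty+a\le1$, and consider the systems $f^\theta=f^0+a\theta f$ for $\theta\in[-1,1]$.

By Lemma~\ref{lem:tv} and independence of the samples, the law of the output under $f^\theta$ is within total variation distance $Np^T$ of its law under $f^0$.
By Lemma~\ref{lem:gain}, the values of $\theta$ for which a given gain is $\epsilon$-optimal lie in an interval of length $2\sqrt{\epsilon/q}/(a_0aD(f))$.
Averaging over $\theta$ and using $\sqrt\epsilon=\rho^{T_\epsilon}$, we obtain
\begin{equation}\label{eq:avg}
\frac12\int_{-1}^1\Prob_{f^\theta}(\text{success})\,d\theta\le Np^T+a^{-1}T^{\cc}\rho^{T_\epsilon-T}\log^2(1/\epsilon).
\end{equation}
The term $Np^T$ may be omitted if $\max\LL\le T+1$.

\noindent{\bf Step 2: the first statement.}
Take $f^0=0$, $a=1$ and $T=\lfloor T_\epsilon-\cc'\log\log(1/\epsilon)\rfloor$.
For a sufficiently large constant $\cc'$ and small $\epsilon$, the last term of~\eqref{eq:avg} is at most $1/4$.
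The left side is at least $1/2$.
Therefore $\max\LL>T+1$ and $N\ge p^{-T}/4$.
Both claims follow from~\eqref{eq:pb}.

\noindent{\bf Step 3: the second statement.}
Choose $\beta\in(\gamma'/\gamma,1)$.
For all large $i$, put $\epsilon_i=\mathrm e^{-i}$ and $T_i=\lfloor\beta T_{\epsilon_i}\rfloor$.
Let $f^{(i)}$ be the perturbation of Step~1 for $T_i$ and the method given for $\epsilon_i$.
With independent $\theta_i$ uniform on $[-1,1]$, the series
\[
f=\sum_i\frac{\theta_i}{2i^2}f^{(i)}
\]
defines a random member of $\mathfrak F$.
Condition on all coefficients except $\theta_i$, and apply~\eqref{eq:avg} with $a=1/(2i^2)$.
The expected probability of success at accuracy $\epsilon_i$ is then at most
\[
\cc\,\epsilon_i^{\beta\gamma-\gamma'}+i^{\cc}\epsilon_i^{(1-\beta)/2}.
\]
This is summable in $i$.
Hence the probabilities of success tend to zero for almost every $f$.
\end{proof}

\begin{remark}\label{rk:scope}
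The family $\mathfrak F$ becomes easy with one more length.
Write $D(f)=\sum_t\rho^t\delta_t$, where $\delta_t$ is the inner sum in its definition.
By~\eqref{eq:odd}, $\delta_t$ is a combination of the $2d$ distinct exponentials $\mathrm e^{\pm2\mathrm it\phi_j}$, so $\delta_0,\dots,\delta_{2d-1}$ determine $D(f)$ linearly.
Let $E$ be the gain whose only nonzero entry is $E_{11}=1$.
The table of modes gives $c_0(E)=c_0(-E)$ and
\[
\E\,c_{t+1}(-E)-\E\,c_{t+1}(E)=\frac{8q^2}{\pi d}\rho^t\delta_t .
\]
The lengths $2,\dots,2d+1$ thus yield an unbiased estimator of $L^*$ with bounded variance, and $O(1/\epsilon)$ samples suffice on $\mathfrak F$.
The difficulty in Theorem~\ref{thm:lower} comes from adding up the stage costs before they are used.
\end{remark}

\section{Convergence analysis of the model-free algorithm}\label{sec:upper}
Throughout this section Assumptions~\ref{ass:1} and~\ref{ass:2} hold, and $S=\{L:C(L)\le2H\}$.
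The stage cost $c_t(L)$ is a random polynomial of degree at most $2t+2$ in the entries of $L$.
We also evaluate it at complex gains.

\subsection{Moments of the stage costs}
The next two lemmas are proved in Appendix~\ref{app:moments}.

\begin{lemma}\label{lem:prod}
Let $s\in\{2,2\alpha\}$, and suppose that $\|\Phi_t(L)\|_{L^s}\le a\lambda^t$ for all $t\ge0$.
Then every complex matrix $\Delta$ satisfies $\|\Phi_t(L+\Delta)\|_{L^s}\le a(\lambda+aH\|\Delta\|)^t$.
\end{lemma}

\begin{lemma}\label{lem:mom}
There are constants $r_0>0$, $\rho_1\in(0,1)$ and $\Gamma\ge2$ such that the following hold for complex $\Delta$.
\begin{enumerate}
\item If $L\in S$ and $\|\Delta\|_F\le2r_0$, then
\[
\|c_t(L+\Delta)\|_{L^1}\le\cc\rho_1^t,\qquad\|c_t(L+\Delta)\|_{L^\alpha}\le\cc\Gamma^t .
\]
\item If $T\ge1$ and $\|\Delta\|_F\le2/T$, then
\[
\|c_t(L^*+\Delta)\|_{L^1}\le\cc\rho^t\mathrm e^{\cc t/T},\qquad\|c_t(L^*+\Delta)\|_{L^\alpha}\le\cc\kappa^{t/\alpha}\mathrm e^{\cc t/T}.
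\]
\item At real gains within Frobenius distance $r_0$ of $S$, the cost $C$ is finite and smooth, its gradient and Hessian are bounded by $\cc$, and $\nabla C=\sum_t\nabla\E c_t$.
\end{enumerate}
\end{lemma}

\subsection{Smoothing and approximating the gradient}
\begin{lemma}\label{lem:batch}
Let $T\ge\cc$, $l\ge T$, $r=1/T$ and $N_1\ge\rho^{-2\gamma T}$.
For $L\in S$, a batch mean $G$ in Algorithm~\ref{alg:1} satisfies
\[
\E\|G-\nabla C(L)\|_F\le\begin{cases}\cc\,T^5\rho^T&\text{if }\|L-L^*\|_F\le1/T,\\ \cc\,T^5\mathrm e^{-T/\cc}&\text{in all cases.}\end{cases}
\]
\end{lemma}

\begin{proof}
For $s$ uniform on $[-1,1]$, orthogonality gives $\E[K_T(s)g(s)]=g'(0)$ for every polynomial $g$ of degree at most $2T$.
Since $|P_j|\le1$ on $[-1,1]$ and $|P_j'(0)|\le j$, the weights $mnr^{-2}K_T(s_i)U_i$ have Frobenius norm at most $\cc T^4$.

Write $G=\sum_tG_t$, where $G_t$ is the contribution of the stage costs at time $t$, and $G_t=0$ for $t\ge l$.
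Let $a_t$ and $a_t'$ be the suprema of the $L^1$ and $L^\alpha$ norms of $c_t(L+\Delta)$ over complex $\Delta$ with $\|\Delta\|_F\le1/T$.
Cauchy's estimate gives $\|\nabla\E c_t(L)\|_F\le Ta_t$.
Hence, for every $t$,
\begin{equation}\label{eq:crude}
\E\|G_t-\nabla\E c_t(L)\|_F\le\cc T^4a_t .
\end{equation}

For $t<T$, the polynomial $\E c_t$ has degree at most $2T$.
Since $\E[\langle X,U_i\rangle_FU_i]=r^2X/(mn)$ for every matrix $X$, we get $\E G_t=\nabla\E c_t(L)$.
The von Bahr--Esseen inequality~\cite{vonbahr} states that $\E|\sum_iX_i|^\alpha\le2\sum_i\E|X_i|^\alpha$ for independent centered real random variables.
Apply it to each entry of $G_t-\E G_t$, and note that $N_1^{1/\alpha-1}\le\rho^T\kappa^{-T/\alpha}$ by~\eqref{eq:gamma}.
This yields
\begin{equation}\label{eq:fine}
\E\|G_t-\nabla\E c_t(L)\|_F\le\cc T^4\rho^T\kappa^{-T/\alpha}a_t'\qquad(t<T).
\end{equation}

Suppose $\|L-L^*\|_F\le1/T$.
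Lemma~\ref{lem:mom}(2) gives $a_t'\le\cc\kappa^{T/\alpha}$ for $t<T$.
It also gives $\sum_{t\ge T}a_t\le\cc\rho^T$ once $T$ is so large that $\rho\,\mathrm e^{\cc/T}\le\sqrt\rho$.
Summing~\eqref{eq:fine} over $t<T$ and~\eqref{eq:crude} over $t\ge T$ proves the first bound.

For general $L\in S$, use Lemma~\ref{lem:mom}(1) and split the sum at
\[
t_0=T\min\left\{1,\frac{\log(1/\rho)}{2\log\Gamma}\right\}.
\]
By~\eqref{eq:fine}, each term with $t<t_0$ is at most $\cc T^4\rho^{T/2}$.
By~\eqref{eq:crude}, the other terms sum to at most $\cc T^4\rho_1^{t_0}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
\begin{proof}
\noindent{\bf Step 1: the gradient error.}
Let $L\in S$, let $Z=\widehat{\nabla C}(L)-\nabla C(L)$, and let $\zeta$ be the applicable bound in Lemma~\ref{lem:batch}.
By Markov's inequality, a given entry of a batch mean has error greater than $4\zeta$ with probability at most $1/4$.
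By Hoeffding's inequality, the same event for the median has probability at most $\mathrm e^{-N_2/8}$.
So $\|Z\|_F\le4\sqrt{mn}\,\zeta$ with probability at least $1-\delta/k$.

If $\|L-L^*\|_F\le1/T$, then $\zeta\le\cc T^5T_\epsilon^{-6}\sqrt\epsilon=o(\sqrt\epsilon)$.
Otherwise~\eqref{eq:pl} gives $\|\nabla C(L)\|_F^2\ge H^{-7}T^{-2}$, while $\zeta=o(1/T)$.
In both cases, for $\epsilon\le\epsilon_0\le1$,
\begin{equation}\label{eq:err}
\|Z\|_F^2\le\frac12\|\nabla C(L)\|_F^2+\frac{\epsilon}{4H^5}
\end{equation}
with probability at least $1-\delta/k$.

\noindent{\bf Step 2: one update.}
Assume~\eqref{eq:err}, and let $L'=L-\eta\widehat{\nabla C}(L)$.
By Lemma~\ref{lem:mom}(3), $\|\widehat{\nabla C}(L)\|_F\le\cc$.
Choose $\eta^*\le1$ so small that $\|L'-L\|_F\le r_0$ and that $1/\eta^*$ exceeds the Hessian bound.
Then
\begin{align*}
C(L')&\le C(L)-\eta\langle\nabla C(L),\widehat{\nabla C}(L)\rangle_F+\frac\eta2\|\widehat{\nabla C}(L)\|_F^2\\
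&=C(L)-\frac\eta2\|\nabla C(L)\|_F^2+\frac\eta2\|Z\|_F^2 .
\end{align*}
Together with~\eqref{eq:err} and~\eqref{eq:pl}, this gives
\begin{equation}\label{eq:contract}
C(L')-C(L^*)-\frac\epsilon2\le\Big(1-\frac{\eta}{4H^5}\Big)\Big(C(L)-C(L^*)-\frac\epsilon2\Big).
\end{equation}
In particular $C(L')\le\max\{C(L),C(L^*)+\epsilon/2\}$, so $L'\in S$.

\noindent{\bf Step 3: iteration.}
Each update uses fresh samples.
A union bound over the first update at which~\eqref{eq:err} fails shows that~\eqref{eq:contract} holds at all $k$ updates with probability at least $1-\delta$.
On this event
\[
C(L_k)-C(L^*)<\frac\epsilon2+H\exp\Big(-\frac{\eta k}{4H^5}\Big)\le\epsilon .
\]
Finally, $N_1\le\cc\,\epsilon^{-\gamma}T_\epsilon^{12\gamma}$, which gives the stated number of rollouts.
\end{proof}

\section{Conclusions}
For methods that see total rollout costs of one preassigned length, the minimax sample exponent in dimension $n\ge3$ is given by~\eqref{eq:gamma}.
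It is set by the mean-square decay rate and a higher moment growth rate of the optimal closed loop, and bounded parameters already produce the worst case.
Our hard systems rely on dependence between the cost matrices and the dynamics.
We do not know whether the same exponent is necessary when the cost matrices are deterministic, or when $n\le2$.

\appendix
\section{Proof of technical results}\label{sec:app}
\subsection{Proofs in Section~\ref{sec:lower}}\label{app:gain}
\begin{proof}[Proof of Lemma~\ref{lem:gain}]
Given any gain, keep $u_0$ and replace $u_t$ by zero for all $t\ge1$.
The states are unchanged until the first load at a time $t\ge1$.
Since $w_t=0$, that load now sends the state to zero for good.
The replacement therefore does not increase the cost on any sample path, and it remains to optimize $u_0$.

Let $h_+$ be the expected total cost under zero input from the state with $w=0$ and all $z_j=e(0)$.
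Define $h_-$ in the same way with $e(\pi/2)$.
From these states, a cost is paid only if a run of growth steps is followed by stop or read.
Using $\pi^{-1}\int_{\mathbb D}\langle v,e(\psi)\rangle^2dv=1/4$ and~\eqref{eq:odd}, we find
\[
h_\pm=\frac{q(d+1/4)}{1-\rho}\pm\frac{q}{\pi d}D(f).
\]
Given $x_0$, the part of the expected cost that depends on $u_0$ is
\[
q\big[u_0^2+h_+(u_0+w_0)^2+h_-(u_0-w_0)^2\big].
\]
It is minimized at $u_0=-\ell w_0$, where
\[
\ell=\frac{h_+-h_-}{1+h_++h_-}=a_0D(f).
\]
Here $a_0>0$ does not depend on $f$, because $h_++h_-$ does not.
The feedback $u=-\ell w$ produces this $u_0$ and zero inputs afterwards, so it is optimal.
Since $\Sigma_0=I_n$ and $\E R=qI_m$, the last assertion of the lemma follows from~\eqref{eq:pl}.

We now check the assumptions.
The parameters are uniformly bounded, and $\E Q\succeq qI_n$.
By~\eqref{eq:odd}, $\E\|V\|^2=1/2$.
Adding the costs caused by $w_0$, by the initial $z_j$ and by any extra coordinates gives
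\begin{equation}\label{eq:c0}
C(0)=q(1+h_++h_-)+\frac{q(2d+1/2)}{1-\rho}+q(n-2d-1),
\end{equation}
which is finite and independent of $f$.

As $|\ell|<1$, the matrix $A_1-B_1L^*$ has norm at most $\max\{b,2\sqrt d\}$.
Its range lies in the span of the $z$ coordinates.
On this subspace each later factor is $b$ times an isometry with probability $p$, and zero otherwise.
Hence
\[
\E\|\Phi_t(L^*)\|^s\le\max\{b,2\sqrt d\}^s(pb^s)^{t-1}\qquad(t\ge1,\ s\in\{2,2\alpha\}).
\]
Assumption~\ref{ass:2} follows from~\eqref{eq:pb}.
\end{proof}

\subsection{Proofs in Section~\ref{sec:upper}}\label{app:moments}
\begin{proof}[Proof of Lemma~\ref{lem:prod}]
Expand the product of the factors $(A_i-B_iL)-B_i\Delta$.
A term with $j$ factors $B_i\Delta$ has $j+1$ unperturbed blocks, possibly empty, of total length $t-j$.
These blocks and factors are independent, and $\|B\|_{L^s}\le H$.
The term therefore has $L^s$ norm at most $a^{j+1}\lambda^{t-j}(H\|\Delta\|)^j$.
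There are $\binom tj$ such terms, and the binomial theorem gives the result.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mom}]
For $L\in S$, let
\[
P_L=\sum_t\E\big[\Phi_t(L)\T(\E Q+L\T\E R\,L)\Phi_t(L)\big].
\]
Then $C(L)=\tr(P_L\Sigma_0)$, so $\tr P_L\le2H^2$.
Also $P_L\succeq H^{-1}(I_n+L\T L)$, so $\|L\|\le\cc$.
With $\rho_0=1-1/(2H^3)$, the Lyapunov equation for $P_L$ gives
\[
\E\big[(A-BL)\T P_L(A-BL)\big]\preceq P_L-H^{-1}I_n\preceq\rho_0P_L .
\]
Iterating and taking traces, we obtain $\E\|\Phi_t(L)\|^2\le2H^3\rho_0^t$.

For a complex gain $L'$ with $\|L'\|\le\cc$,
\[
|c_t(L')|\le\cc\big(\|Q_{t+1}\|+\|R_{t+1}\|\big)\,\|\Phi_t(L')\|^2\,\|x_0\|^2 .
\]
The three random factors are independent, so
\begin{equation}\label{eq:stage}
\|c_t(L')\|_{L^{s/2}}\le\cc\|\Phi_t(L')\|_{L^s}^2\qquad(s\in\{2,2\alpha\}).
\end{equation}
The first bound in~(1) follows from~\eqref{eq:stage} and Lemma~\ref{lem:prod} with $\lambda=\sqrt{\rho_0}$, if $r_0$ is small enough.
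The second follows from $\|\Phi_t(L')\|_{L^{2\alpha}}\le\|A-BL'\|_{L^{2\alpha}}^t$.
Statement~(2) follows from~\eqref{eq:stage}, Assumption~\ref{ass:2} and Lemma~\ref{lem:prod}, applied at $L^*$ with $\lambda=\sqrt\rho$ and with $\lambda=\kappa^{1/(2\alpha)}$.

Finally, by~(1), the series of polynomials $\sum_t\E c_t$ converges uniformly, and is bounded by $\cc$, on the complex ball of radius $2r_0$ about any $L\in S$.
Its sum is holomorphic there, equals $C$ at real points, and may be differentiated term by term.
Cauchy's estimates give~(3).
\end{proof}

\end{document}
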